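# Limits of split cuts on the Lovász-Schrijver extended formulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bodur, Dash and Günlük strengthened the Lovász-Schrijver operator by adding all 0-1 split cuts to its extended formulation. Their operator lies between the first two levels of the Sherali-Adams hierarchy, and it nearly matched the second level in their experiments. We construct polytopes in $[0,1]^n$ whose level-2 relaxation is empty, but for which their operator needs $\Omega(n)$ rounds, even with semidefiniteness and all split disjunctions of bounded support. We then consider pure 0-1 systems whose intersection graphs lie in a minor-closed class. A bounded number of rounds of 0-1 split cuts on the extended formulation, without intermediate projection, gives the integer hull of all such systems if and only if the class excludes a grid with three rows. We also give weighted stable set instances that level 2 solves exactly and on which the operator needs $\Omega(\log n)$ rounds.

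*Keywords:* Integer programming, lift-and-project, split cuts, Sherali-Adams hierarchy, graph minors

## 1 Introduction

Let $P\subseteq[0,1]^n$ be a polytope and let $P_I$ be the convex hull of its integer points. The methods of Lovász and Schrijver [13] and of Sherali and Adams [19] approximate $P_I$ by introducing variables for products of the original variables. Bodur, Dash and Günlük [3] observed that the equations $x_i^2=x_i$ used by these methods are split cuts for an extended formulation $\hat M(P)$ of $P$. By adding every 0-1 split cut to $\hat M(P)$, they obtained an operator $\tilde N$ that reaches $P_I$ in $\lceil n/2\rceil$ rounds and satisfies

$$SA^2(P)\subseteq \tilde N(P)\subseteq SA^1(P),$$

where $SA^k$ is level $k$ of the Sherali-Adams hierarchy. In their stable set experiments, the average gaps closed by $\tilde N$ and $SA^2$ differed by at most 0.0003 percentage points. They also proposed two ways to strengthen $\tilde N$: a semidefiniteness constraint, and split disjunctions of bounded norm. This raises the question of whether a few rounds of such an operator can replace $SA^2$.

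In this paper we show that they cannot. We construct polytopes with $SA^2(P)=\emptyset$ on which $\tilde N$, with both strengthenings, needs $\Omega(n)$ rounds. By the results just quoted, neither the level nor the order of growth can be improved. The bound holds even if all rounds of 0-1 split cuts are performed in the extended space, with no projection in between.

For this unprojected procedure we also find the exact structural limit. On pure 0-1 systems with intersection graphs in a minor-closed class, it needs a bounded number of rounds if and only if the class excludes some $3\times\ell$ grid. The obstructions are planar systems with $SA^2(P)=P_I$ that need $\Theta(\log n)$ rounds. They also yield weighted stable set instances on which $SA^2$ is exact and $\tilde N$ needs $\Omega(\log n)$ rounds.

To our knowledge, only numerical differences between $SA^2$ and $\tilde N$ were known before. Linear rank bounds for iterated operators appear in [1, 5, 6, 8], but the usual instances, such as the cropped cube, are hard for the Sherali-Adams hierarchy as well [11]. For max-cut, higher Sherali-Adams levels outperform linearly many rounds of the polyhedral Lovász-Schrijver operator [16, 18]. Our linear bound uses two known ideas: the adversary method of [5], and the replacement of variables by parities, as in [9]. The new difficulty is that the parities must be manipulated with only two multipliers while remaining undetected by the second moments. Bounded treewidth is known to make a bounded Sherali-Adams level exact [2, 20]. Our structural upper bound combines the gluing argument behind that fact with vertex deletion, as in [12, 13], and a theorem of Rambaud [17].

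Section 2 defines the operators. Section 3 proves the linear lower bound, and Section 4 proves the characterization of minor-closed classes. Section 5 treats the stable set problem.

## 2 Preliminaries

All variables in this paper are binary, and every defining system includes the bounds $0\le x_i\le 1$. A *literal* is a function $x_i$ or $1-x_i$. For a compact convex set $P\subseteq[0,1]^n$, let $K(P)$ be the cone generated by $\{1\}\times P$. Its coordinates are indexed by $0,\dots,n$, with unit vectors $e_0,\dots,e_n$.

### 2.1 Lift-and-project operators

The set $\hat M(P)$ consists of the symmetric matrices $Y$ with $Y_{00}=1$ and

$$Ye_i\in K(P),\qquad Y(e_0-e_i)\in K(P),\qquad i=1,\dots,n.$$

We write $x_i=Y_{0i}$. For a polytope, these conditions say that the linearized product of any literal and any defining inequality is nonnegative. The set $M_+(P)$ consists of the positive semidefinite $Y\in\hat M(P)$ with $Y_{ii}=Y_{0i}$ for all $i$. The 0-1 split closure of a convex set $Q\subseteq \hat M(P)$ is

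$$\mathcal S(Q)=\bigcap_{i=1}^n \operatorname{conv}\{Y\in Q: x_i\in\{0,1\}\},$$

and $\tilde N(P)=\operatorname{proj}_x\mathcal S(\hat M(P))$.

For $k\ge1$, consider the disjunctions $\pi^Tx\le\pi_0$ or $\pi^Tx\ge\pi_0+1$, where $(\pi,\pi_0)$ is integral and $\pi$ has at most $k$ nonzero entries. Let $\tilde N_{+,k}(P)$ be the projection of the set of positive semidefinite matrices in $\hat M(P)$ that satisfy all split cuts from these disjunctions. Then $\tilde N_{+,1}$ is the operator $\tilde N_+$ of [3], and disjunctions of bounded norm are covered by a fixed $k$. All these operators are monotone under inclusion.

For a polytope $P$, the points of $SA^2(P)$ are the vectors $(\mathcal L(x_1),\dots,\mathcal L(x_n))$, where $\mathcal L$ is a linear functional on polynomials of degree at most three, taken modulo $x_i^2=x_i$, with the following properties. We have $\mathcal L(1)=1$, and $\mathcal L(gf)\ge0$ whenever $f\ge0$ is a defining inequality and $g$ is a product of at most two literals. In particular, if $f=0$ is a defining equation, then $\mathcal L(gf)=0$ for every quadratic $g$.

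### 2.2 Repeating split cuts in the extended space

Our lower bounds concern the sets

$$Q_r(P)=\mathcal S^r(M_+(P)),\qquad R_r(P)=\operatorname{proj}_xQ_r(P).$$

For $\beta\in\{0,1\}$, the equation $x_i=\beta$ defines a face. This gives three facts.

* **(F1)** If $Y\in\hat M(P)$ has $x_i=\beta$, then $Y\in\hat M(P\cap\{x_i=\beta\})$, and hence $Ye_i=\beta Ye_0$.
* **(F2)** $\mathcal S^r(Q)\cap\{x_i=\beta\}\subseteq\mathcal S^r(Q\cap\{x_i=\beta\})$.
* **(F3)** Given $k$ variables, every point of $\mathcal S^{r+k}(Q)$ is a convex combination of points of $\mathcal S^r(Q)$ at which they are all integral.

**Lemma 2.1.** $R_{(k+1)r}(P)\subseteq \tilde N_{+,k}^r(P)\subseteq\tilde N^r(P)$.

*Proof.* Let $Y\in Q_{j+1}(P)$ and fix $i$. Then $Y$ is a convex combination of points of $Q_j(P)$ with $x_i\in\{0,1\}$. By (F1), both $Ye_i$ and $Y(e_0-e_i)$ lie in $K(R_j(P))$. Thus $Q_{j+1}(P)\subseteq\hat M(R_j(P))$. Now (F3) gives $R_{j+1+k}(P)\subseteq\tilde N_{+,k}(R_j(P))$, and the first inclusion follows by induction. The second follows from monotonicity. $\square$

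We identify an affine map $T$ with the matrix that sends $(1,x)$ to $(1,T(x))$, and let it act on matrices by $Y\mapsto TYT^T$.

**Lemma 2.2.** *Let $T$ be an affine map with integer coefficients and $T(P')\subseteq P$.*

*(a) If every coordinate of $T$ is a variable or a constant, then $T$ maps $Q_r(P')$ into $Q_r(P)$.*

*(b) If every coordinate depends on at most two variables, then $T$ maps $Q_{2r+2}(P')$ into $Q_r(P)$.*

*Proof.* Let $Y\in M_+(P')$ and $Y'=TYT^T$. Then $Y'$ is positive semidefinite and $Y'e_0\in K(P)$. If coordinate $i$ is a variable, the conditions of $M_+(P)$ for the index $i$ are inherited from $Y$. If all variables on which coordinate $i$ depends are integral at $Y$, then (F1) gives $Y'e_i=\beta Y'e_0$ with $\beta\in\{0,1\}$, and the conditions again hold.

These conditions are convex, so the case $r=0$ follows, using (F3) for part (b). By (F3), one more round in (a), or two in (b), suffices to make any chosen coordinate of $T$ integral. Induction on $r$ completes the proof. $\square$

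## 3 A linear lower bound

In this section we replace every variable $x$ by $1-2x$. The variables then range over $[-1,1]$, and integrality means $x^2=1$.

### 3.1 The construction

There is a constant $\theta\in(0,1]$ such that, for infinitely many $m$, some simple 4-regular graph $G$ on $m$ vertices has at least $\theta\min\{|U|,m-|U|\}$ edges leaving each vertex set $U$ [4]. Fix such a graph with $m$ large.

Replace each vertex $w$ by a copy of $K_{4,3}$, called the *gadget* of $w$, with four *outer* and three *inner* nodes. Attach the four edges at $w$ to distinct outer nodes. This is Meredith's expansion [15]. It gives a 4-regular graph $H$ with $7m$ nodes and $14m$ edges, among them the edges of $G$.

Order the two ends of each edge of $H$ arbitrarily. Fix an edge $e^*$ of $G$, with first end $u^*$ in $H$. Put $\sigma_{e^*}=1$, and $\sigma_e=-1$ for all other edges. Each node $v$ has variables $a_v$, $b_v$ and $c_{ve}$ for $e\ni v$. Each edge $e$ has variables $z_e,s_e^1,\dots,s_e^4$. There are $n=112m$ variables. Let $P$ be defined by the bounds and

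$$\sum_{e\ni v}c_{ve}=0\qquad\text{for each node } v,\tag{1}$$

$$a_u+b_u=s_e^1+s_e^2,\qquad s_e^1-s_e^2=a_v-z_e\qquad\text{for each } e=(u,v),\tag{2}$$

$$z_e+c_{ue}=s_e^3+s_e^4,\qquad s_e^3-s_e^4=b_v-\sigma_ec_{ve}\qquad\text{for each } e=(u,v),\tag{3}$$

$$a_{u^*}=b_{u^*}=c_{u^*e^*}=1.\tag{4}$$

The products $a_vb_vc_{ve}$ obey a contradictory counting system similar to the even colouring formulas of Markström [14].

**Lemma 3.1.** $SA^2(P)=\emptyset$.

*Proof.* Suppose a functional $\mathcal L$ exists. If $f=f'$ is an equation in (2) or (3) and $x$ is a variable, then multiplying by $x(f+f')$ gives $\mathcal L(xf^2)=\mathcal L(xf'^2)$. Applying this to the four equations of $e=(u,v)$ in turn, we obtain

$$\mathcal L(a_ub_uc_{ue})=\mathcal L(s_e^1s_e^2c_{ue})=\mathcal L(a_vz_ec_{ue})=\mathcal L(a_vs_e^3s_e^4)=\sigma_e\mathcal L(a_vb_vc_{ve}).$$

Sum $\mathcal L(a_vb_vc_{ve})$ over all incident pairs $(v,e)$. Grouped by edges, the sum is $2\mathcal L(a_{u^*}b_{u^*}c_{u^*e^*})$, which is 2 by (4). Grouped by nodes, it is 0 by (1). $\square$

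### 3.2 Moving a defect

A vector in $\{\pm1\}^4$ is *balanced* if its entries sum to zero. There are six such vectors, in three opposite pairs.

A *near-solution* $\beta$ assigns to each vertex $w$ of $G$ a balanced vector $\beta_w$, indexed by the edges at $w$, such that:

* $e^*$ has sign $+1$ at both ends;
* one edge, the *defect*, has sign $-1$ at both ends;
* every other edge has opposite signs at its ends.

A *position* is an assignment of balanced vectors to a vertex set $Z$ that contains both ends of $e^*$ and has $|Z|\le\theta m/100$. It is *safe* if at least $m$ edges occur as defects of near-solutions extending it.

**Lemma 3.2.** *There is a safe position with $|Z|=2$. Every safe position with $|Z|+1\le\theta m/100$ extends to a safe position on $Z\cup\{w\}$, for any vertex $w$.*

*Proof.* We first show that a position with at least $m/6$ possible defects is safe. Let $\beta$ extend it, with defect $f$. Direct each edge other than $e^*$ and $f$ from its $+1$ end to its $-1$ end. Let $U$ be the set of vertices reachable by directed paths in $G-Z$ from an end of $f$ outside $Z$. Let $E_U$ be the set of the $2|U|$ edges with tail in $U$.

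We claim that the set of possible defects is $E_U\cup\{f\}$. Given $f'\in E_U$, take a directed path in $G-Z$ from an end of $f$ to the tail of $f'$. Put $f$ before the path and $f'$ after it. At each vertex of the path, exchange the signs of the two consecutive edges. The result is a near-solution with defect $f'$.

Conversely, each edge of $E_U\cup\{f\}$ has both ends in $U\cup Z$, and has sign $-1$ at any end in $Z$. In an extension with some other defect, each of these $2|U|+1$ edges would have a sign $+1$ at a vertex of $U$. There are only $2|U|$ such signs, which proves the claim.

At most $2|Z|$ edges of $E_U$ have their head in $Z$, and the others lie inside $U$. Hence at most $4|Z|$ edges join $U$ to its complement, so $\min\{|U|,m-|U|\}\le m/25$. As $2|U|+1\ge m/6$, we get $|U|\ge24m/25$, and the position is safe.

The second statement follows because there are six choices of $\beta_w$.

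For the first, take any $f\ne e^*$ and an Euler tour of $G$. The edges $e^*$ and $f$ cut the tour into two trails. Traverse each from $e^*$ to $f$. At each visit to a vertex, give sign $+1$ to the arriving edge and $-1$ to the departing edge. This is a near-solution with defect $f$. There are nine possible assignments at the ends of $e^*$, so one of them has at least $(2m-1)/9\ge m/6$ possible defects. $\square$

### 3.3 Hiding the defect from second moments

We associate a random point with each near-solution $\beta$. Independently for each vertex $w$ of $G$, make the following choices.

1. Choose a balanced vector $\eta\ne\pm\beta_w$ uniformly.
2. Assign $\beta_w,\eta,-\eta$ to the three inner nodes in uniformly random order. The entries are indexed by the outer nodes, so this defines a sign $\gamma_{ve}$ for each inner node $v$ and edge $e\ni v$.
3. Choose $a_v,b_v\in\{\pm1\}$ uniformly and independently for each node $v$ of the gadget.

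Denote these choices by $\omega_w$. At an outer node $v$, let $\gamma_{ve}=\beta_w(e)$ if $e$ is the edge of $G$. For the other edges, let $\gamma_{ve}$ be the negative of the sign at the inner end.

At every node the four signs are balanced. Up to negation, they are uniformly distributed over the three opposite pairs. At an inner node this follows from steps 1 and 2. At an outer node, exactly one gadget edge has the same sign as the edge of $G$, and that edge is uniformly distributed. Therefore

$$\mathbb E[\gamma_{ve}\gamma_{vf}]=-\tfrac13\qquad\text{for distinct } e,f\ni v,\tag{5}$$

whatever $\beta$ is.

Now set $c_{ve}=a_vb_v\gamma_{ve}$. For $e=(u,v)$, set $z_e=a_ub_ua_v$, and determine $s_e^1,\dots,s_e^4$ from (2) and (3). Equations (1)–(3) then hold.

Since $a_ub_u=a_vz_e$, one of $a_u+b_u$ and $a_v-z_e$ is zero and the other is $\pm2$. Hence $s_e^1,s_e^2\in\{\pm1\}$. If $e$ is not the defect, then $\gamma_{ue}=\sigma_e\gamma_{ve}$, so $z_ec_{ue}=\sigma_eb_vc_{ve}$, and in the same way $s_e^3,s_e^4\in\{\pm1\}$. Thus all variables are $\pm1$, apart from two variables of the defect.

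A *record* is a safe position together with outcomes $(\omega_w)_{w\in Z}$ that satisfy (4). A near-solution is *admissible* for the record if it extends the position and its defect has no end in $Z$. At least $m-4|Z|\ge3$ edges are defects of admissible near-solutions.

**Lemma 3.3.** *Fix a record. The conditional expectation $Y$ of $(1,x)(1,x)^T$, given $(\omega_w)_{w\in Z}$, is the same for all admissible near-solutions. Moreover, $Y\in M_+(P)$.*

*Proof.* The variables $s_e^j$ are fixed linear functions of the others, so we may ignore them for the first statement. Call a node *free* if its gadget is not in $Z$. Every remaining variable, and the constant 1, is a coefficient times a monomial in the signs $a_v,b_v$ of free nodes. The coefficients are independent of these signs. A product of two variables with different monomials therefore has expectation zero.

The record determines every coefficient except those of the variables $c_{ve}$ with $v$ free. Such a variable has monomial $a_vb_v$. Only two kinds of variables share this monomial.

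* For a variable $c_{vf}$, the entry of $Y$ is 1 or $-1/3$, by (5).
* For a variable $z_f$, where $f=(v,v')$ and $v'$ is not free, the entry is $a_{v'}\mathbb E[\gamma_{ve}]$. Here $f$ is an edge of $G$ other than $e^*$ and the defect. So $\gamma_{vf}=-\gamma_{v'f}$ is determined by the record, and (5) then determines $\mathbb E[\gamma_{ve}]$.

This proves the first statement.

As a moment matrix, $Y$ is positive semidefinite. Equations (1)–(4) hold surely, so their products with literals have expectation zero. Every other constraint of $M_+(P)$ involves at most two variables and holds whenever they are $\pm1$. To verify it, compute $Y$ from an admissible near-solution whose defect carries neither variable. $\square$

We can now prove our first main result.

**Theorem 3.4.** *There is an $\varepsilon>0$ such that, for infinitely many $n$, some polytope $P\subseteq[0,1]^n$ satisfies*

$$SA^2(P)=\emptyset\qquad\text{and}\qquad\mathcal S^r(M_+(P))\ne\emptyset\quad\text{for all } r\le\varepsilon n.$$

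*The polytope is defined by the bounds and $O(n)$ equations, each with at most four variables.*

*Proof.* We show by induction on $r$ that the matrix $Y$ of any record with $|Z|+2r\le\theta m/100$ lies in $Q_r(P)$. Lemma 3.3 is the case $r=0$.

Let $r\ge1$ and choose a variable. Its value is determined by the choices in at most two gadgets. By Lemma 3.2, the position extends to a safe position on a set $Z'$ that includes these gadgets, with $|Z'|\le|Z|+2$. Take a near-solution extending the new position whose defect has no end in $Z'$. It is admissible for the original record.

Conditioning on $(\omega_w)_{w\in Z'\setminus Z}$ expresses $Y$ as a convex combination of matrices of records on $Z'$. These lie in $Q_{r-1}(P)$, and the chosen variable is $\pm1$ in each of them. Hence $Y\in Q_r(P)$.

A record with $|Z|=2$ exists by Lemma 3.2, on taking $a_{u^*}=b_{u^*}=1$. As $n=112m$, the theorem follows from Lemma 3.1. $\square$

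Lemma 2.1 transfers the bound to the iterated operators.

**Corollary 3.5.** *For these polytopes, $\tilde N_{+,k}^r(P)\ne\emptyset$ whenever $r\le\varepsilon n/(k+1)$. In particular, their rank is $\Theta(n)$ for both $\tilde N$ and $\tilde N_+$.*

## 4 Systems with an excluded minor

We return to 0-1 coordinates. The *intersection graph* of a system has a vertex for each variable. Two vertices are adjacent if some inequality involves both.

### 4.1 An upper bound

Suppose the common vertices of two graphs form a clique of at most two vertices in each. Their union, with the edge of this clique possibly deleted, is a *small clique-sum*. The *3-treedepth* $\mathrm{td}_3$ of [17] is the largest graph parameter such that:

* (i) $\mathrm{td}_3(\emptyset)=0$;
* (ii) $\mathrm{td}_3(H)\le1+\mathrm{td}_3(H-u)$ for every vertex $u$;
* (iii) $\mathrm{td}_3(H)\le\max\{\mathrm{td}_3(H_1),\mathrm{td}_3(H_2)\}$ if $H$ is a small clique-sum of $H_1$ and $H_2$.

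We use the case $k=3$ of the main theorem of that paper.

**Theorem 4.1** (Rambaud [17]). *A class of graphs has bounded 3-treedepth if and only if, for some $\ell$, none of its members has the $3\times\ell$ grid as a minor.*

**Lemma 4.2.** *If $P$ is defined by a system with intersection graph $G$ and $r\ge\mathrm{td}_3(G)$, then $\operatorname{proj}_x\mathcal S^r(\hat M(P))=P_I$.*

*Proof.* Let $H$ be a graph on some of the variables. Call $Y\in\hat M(P)$ *$H$-realizable* if there is a random vector in $\{0,1\}^{V(H)}$ with two properties. Its moments on the vertices and edges of $H$ agree with $Y$, and it satisfies every valid inequality for $P$ whose support is a clique of $H$.

Let $\rho(H)$ be the least $r$ such that, for every polytope $P$ whose variables include $V(H)$, all points of $\mathcal S^r(\hat M(P))$ are $H$-realizable. A $G$-realizable point projects into $P_I$, so it suffices to check (i)–(iii) for $\rho$. Property (i) is immediate.

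For (ii), let $r=\rho(H-u)$. By (F1) and (F2), each point of $\mathcal S^{r+1}(\hat M(P))$ is a convex combination of points of $\mathcal S^r(\hat M(P\cap\{x_u=\beta\}))$ with $\beta\in\{0,1\}$. Realize each of them on $H-u$, and append $x_u=\beta$. The moments on edges at $u$ are correct by (F1). Substituting $x_u=\beta$ in a valid inequality on a clique of $H$ gives a valid inequality for the face on a clique of $H-u$. Mixing the distributions therefore realizes the point on $H$.

For (iii), realizations on $H_1$ and $H_2$ have the same marginal on the common clique, because moments of degree at most two determine it. Couple them so that they agree there. This realizes the point on $H$, as each clique of $H$ is a clique of $H_1$ or of $H_2$. $\square$

### 4.2 A system on three wires

We next build systems on minors of grids with three rows. There are three *wires* $a,b,c$, each carrying a current variable. A *gate* replaces the current variable $u$ of one wire by a new variable $u'$. Its *jump* is $p=u'-u$ for an up gate, and $p=u-u'$ for a down gate. It imposes

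$$0\le p\le y\qquad\text{for each literal } y \text{ in its condition},$$

where the condition refers to the current variables of the other wires. Such rules resemble those of kinetically constrained spin models [10]. A *block* is the following sequence of ten gates.

| Gate | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| Wire | $a$ | $c$ | $b$ | $b$ | $b$ | $b$ | $b$ | $b$ | $a$ | $c$ |
| Direction | up | up | up | up | up | down | down | down | down | down |
| Condition | $1-b$ | $1-b$ | $a,\ c$ | $1-a$ | $1-c$ | $a,\ c$ | $1-a$ | $1-c$ | $1-b$ | $1-b$ |

Blocks are indexed by integers, and a variable belongs to the block that creates it. For a finite interval $J$, let $P_J$ be the polytope given by the blocks in $J$, with the three initial and three final variables replaced by 0. It has $10|J|-3$ variables. Let $X_J$ be its set of integer points.

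We pad all vectors and matrices with zeros. Then $P_{J'}+P_{J''}\subseteq P_J$ for disjoint subintervals $J',J''$ of $J$.

Call gates 3 and 6 *counted*, and let $h^Tx$ be the sum of $u'-u$ over all counted gates. At an integer point, the product of the three current variables changes by $u'-u$ at a counted gate. It does not change at any other gate. Hence $h^Tx=0$ on $X_J$.

**Lemma 4.3.** *The intersection graph of $P_J$ is a minor of the $3\times(10|J|+1)$ grid, and $SA^2(P_J)=\operatorname{conv}X_J$.*

*Proof.* Write the successive triples of current variables in the columns of the grid, with rows in the order $a,b,c$. Contract the horizontal segment occupied by each variable, and delete the constants. Each condition refers to a neighbouring row, so the result contains the intersection graph.

A functional $\mathcal L$ for $SA^2(P_J)$ defines a probability distribution on every triple of variables. Consider a gate $u\to u'$, with other current variables $v,w$. Multiply its inequalities by the indicator of a value of $(v,w)$. This shows that the conditional means of $u$ and $u'$ are ordered in the direction of the gate, and are equal if its condition fails.

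Couple $u$ and $u'$ monotonically, given $(v,w)$. The coupling satisfies the gate. Chaining these couplings gives a random point of $X_J$ with the means prescribed by $\mathcal L$. $\square$

For $i\le j$ and $s=(s_a,s_b,s_c)\in\{0,1\}^3$, define $x^{ij}(s)\in X_{[i,j]}$ as follows. In block $i$, raise the wires on which $s$ is 1. In block $j$, lower them. For wire $b$, use in each case the first gate of the required direction whose condition holds.

**Lemma 4.4.** *The span of $X_J$ consists of all vectors $v$ on the variables of $P_J$ with $h^Tv=0$.*

*Proof.* Divide the gates into four classes: those on $a$, those on $c$, the uncounted gates on $b$, and the counted gates. The vectors in the statement correspond to the assignments of increments $u'-u$ that sum to zero in each class.

In any of the first three classes, a jump at one up gate and one later down gate gives a point of $X_J$. These points span the increments of that class with sum zero, because its first up gate precedes all its down gates and its last down gate follows all its up gates. Modulo these three classes, the points $x^{ij}(1,1,1)$ do the same for the counted gates. $\square$

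### 4.3 Analyzing split cuts on the three wires

Vectors on the variables are given a zero in coordinate 0. Write

$$Y(x)=(e_0+x)(e_0+x)^T,\qquad v\circ w=vw^T+wv^T.$$

Let $V_J$ be the span of $\{Y(x):x\in X_J\}$, and let $C_r(J)$ be the cone generated by $Q_r(P_J)$. If $x\in X_{J'}$ and $x'\in X_{J''}$ for disjoint subintervals of $J$, then

$$x\circ x'=Y(x+x')-Y(x)-Y(x')+Y(0)\in V_J.\tag{6}$$

Call a matrix *far* if it is a linear combination of matrices $e_u\circ e_v$, where $u,v$ are variables whose block indices differ by at least three.

For $j\ge i+5$, consider

$$\Lambda_{ij}=\sum_{s\in\{0,1\}^3}(-1)^{3-s_a-s_b-s_c}\,Y(x^{ij}(s))\in V_{[i,j]}.$$

Each entry of $\Lambda_{ij}$ is the coefficient of $s_as_bs_c$ in the corresponding entry of $Y(x^{ij}(s))$, written as a multilinear polynomial in $s$. In the blocks strictly between $i$ and $j$, every variable equals a coordinate of $s$. So every nonzero entry of $\Lambda_{ij}$ has an index in block $i$ or block $j$.

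Let $\Lambda_i^-$ be the restriction of $\Lambda_{ij}$ to index 0 and the blocks $i,i+1,i+2$. It does not depend on $j$. Let $\Lambda_j^+$ be the restriction to index 0 and the blocks $j-2,j-1,j$. It does not depend on $i$.

In block $i$, gates 3 and 4 create variables with values $s_as_bs_c$ and $s_as_bs_c+(1-s_a)s_b$. The other variables of the block equal coordinates of $s$. Thus $\delta_i=\Lambda_i^-e_0$ is the sum of the unit vectors of these two variables, and $h^T\delta_i=1$. Put

$$\Gamma_i=\tfrac12\,\delta_i\circ\delta_{i+3},\qquad\Delta_i=\Lambda_i^--(h^T\Lambda_i^-h)\,\Gamma_i.$$

The matrix $\Gamma_i$ is far, and every nonzero entry of $\Delta_i$ has an index in block $i$. We have

$$h^T\Gamma_ih=1,\qquad h^T\Delta_ih=0,\qquad\Delta_ie_0=\delta_i,$$

and

$$\Lambda_{ij}-\Delta_i-\Lambda_j^+\ \text{ is a far matrix supported on the blocks } [i,j].\tag{7}$$

For an interval $I$, let $W_I$ be spanned by the far matrices supported on $I$ and the matrices $\Delta_i$ with $[i,i+3]\subseteq I$. Every $D\in W_I$ has $D_{00}=0$, and $D_{uu}=D_{0u}$ for all variables $u$.

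The matrix $\Delta_i$ violates $h^Tx=0$. We will show that it can be moved away from any variable on which we split. As in the infinite rank example of Cook, Kannan and Schrijver [7], we only need a small violation to survive each round.

**Lemma 4.5.** *Let $\ell_r=7^{r+1}$, $I=[i_1,i_2]$ and $J\supseteq[i_1-\ell_r,i_2+\ell_r]$. If $D\in W_I$ and $h^TDh>0$, then $D\in C_r(J)+V_J$.*

*Proof.* Let $\bar Y=\sum_{x\in X_J}Y(x)$. We show by induction on $r$ that $D+\lambda\bar Y\in C_r(J)$ for large $\lambda$.

*Base case.* By Lemma 4.4 and $0\in X_J$, the kernel of $\bar Y$ is spanned by the restriction of $h$ to the variables of $P_J$. As $h^TDh>0$, the matrix $D+\lambda\bar Y$ is positive definite for large $\lambda$. It satisfies the diagonal equations.

Let $\phi\ge0$ be the linearized product of a literal from block $i$ and an inequality from block $k$. Here bounds are assigned to the block of their variable. It remains to show that $\phi(\bar Y)>0$ or $\phi(D)=0$.

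Each inequality of block $k$ is strict at some $x^{kk}(s)$ or at $x^{k,k+1}(1,1,1)$. The latter point is needed only for the last three variables of the block, which are variables of $P_J$ only if $k+1\in J$. If $|i-k|\ge2$, add such points for the two factors of $\phi$. The sum lies in $X_J$ and makes both factors positive, so $\phi(\bar Y)>0$.

Now let $|i-k|\le1$ and $\phi(\bar Y)=0$. Then $\phi$ vanishes on $V_J$. It involves only three consecutive blocks, so it also vanishes on far matrices. Consider a generator $\Delta_j$ of $W_I$. If the three blocks miss $j$, then $\phi(\Delta_j)=0$. Otherwise they miss $j+5$, and (7) gives $\phi(\Delta_j)=\phi(\Lambda_{j,j+5})=0$. Hence $\phi(D)=0$.

*Induction step.* Assume the lemma for $r$. Put $\ell=\ell_r$, and let $J\supseteq[i_1-7\ell,i_2+7\ell]$. Fix a variable, in block $t$ say. Let $\mathcal K$ be the sum of $V_J$ and the convex cone generated by the points of $Q_r(P_J)$ at which this variable is integral.

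It suffices to prove $D\in\mathcal K$. Indeed, adding a large multiple of $\bar Y$ then makes the coefficients of all $Y(x)$ nonnegative, and one multiple works for all of the finitely many variables.

We use the induction hypothesis in the following form. Let $I'$ be an interval whose $\ell$-neighbourhood $J'$ lies in $J$ and misses $t$. Let $D'\in W_{I'}$ with $h^TD'h>0$. Let $x=0$, or $x\in X_{J''}$ for a subinterval $J''$ of $J$ disjoint from $J'$. Then

$$D'+(D'e_0)\circ x\in\mathcal K.\tag{8}$$

To see this, note that $D'\in C_r(J')+V_{J'}$, and that the matrix in (8) is the image of $D'$ under translation by $x$. This translation maps $V_{J'}$ into $V_J$. By Lemma 2.2(a), it maps $Q_r(P_{J'})$ into $Q_r(P_J)$, and the fixed variable is integral on the image.

If $t\notin[i_1-\ell,i_2+\ell]$, then (8) with $I'=I$ and $x=0$ gives $D\in\mathcal K$. Otherwise set

$$j_1=i_1-5\ell,\qquad j_2=i_1-3\ell,\qquad j_3=i_2+3\ell,\qquad j_4=i_2+5\ell.$$

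Let $\mathcal B$ be spanned by the matrices $\delta_{j_1}\circ x$ with $x\in X_{[j_2,j_4]}$ and the matrices $\delta_{j_4}\circ x$ with $x\in X_{[j_1,j_3]}$. Write $\equiv$ for congruence modulo $V_J+\mathcal B$, and let $\Theta=\delta_{j_1}\circ\delta_{j_4}$.

Let $u,v$ be variables in blocks $i,i'\in[j_2,j_3]$ with $i'\ge i+3$. By Lemma 4.4,

$$e_u-h_u\delta_{j_1}\in\operatorname{span}X_{[j_1,i+1]},\qquad e_v-h_v\delta_{j_4}\in\operatorname{span}X_{[i',j_4]}.$$

Expanding $e_u\circ e_v$ and using (6), we get $e_u\circ e_v\equiv h_uh_v\Theta$. So every far matrix supported on $[j_2,j_3]$ is congruent to a multiple of $\Theta$.

Applying (7) to $\Lambda_{ij_3}-\Lambda_{j_2j_3}$ shows that the same holds for $\Delta_i-\Delta_{j_2}$, for each generator $\Delta_i$ of $W_I$. Lemma 4.4 also gives $\delta_{j_1}\circ\delta_{j_2}\equiv\Theta\equiv\delta_{j_3}\circ\delta_{j_4}$. Consequently, for some reals $\alpha$ and $\mu$,

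$$D\equiv\alpha\Delta_{j_2}+\mu\,\delta_{j_1}\circ\delta_{j_2}+\mu\,\delta_{j_3}\circ\delta_{j_4}.$$

The map $Y\mapsto h^TYh$ vanishes on $V_J+\mathcal B$, so $4\mu=h^TDh>0$. Modulo $V_J$, we can therefore write $D=D_1+D_2+D_3$, where $B\in\mathcal B$ and

$$D_1=\alpha\Delta_{j_2}+\mu\,\delta_{j_1}\circ\delta_{j_2}-\mu\Gamma_{j_1},\qquad D_2=\mu\,\delta_{j_3}\circ\delta_{j_4}-\mu\Gamma_{j_4},\qquad D_3=B+\mu\Gamma_{j_1}+\mu\Gamma_{j_4}.$$

We have $D_1\in W_{[j_1,j_2+3]}$, $D_2\in W_{[j_3,j_4+3]}$ and $h^TD_1h=h^TD_2h=\mu>0$. The $\ell$-neighbourhoods of these two intervals lie in $J$ and miss $t$. Thus $D_1,D_2\in\mathcal K$ by (8).

Finally, let $x\in X_{[j_2,j_4]}$, $\xi\in\mathbb R$ and $\eta>0$. The $\ell$-neighbourhood of $[j_1,j_1+3]$ is disjoint from $[j_2,j_4]$. Apply (8) to $\xi\Delta_{j_1}+\eta\Gamma_{j_1}$ with the point $x$, and to $-\xi\Delta_{j_1}+\eta\Gamma_{j_1}$ with the point 0. Adding the results gives

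$$\xi\,\delta_{j_1}\circ x+2\eta\Gamma_{j_1}\in\mathcal K.$$

The same argument applies at $j_4$, with $x\in X_{[j_1,j_3]}$. Since $\eta>0$ is arbitrary, $D_3$ is a sum of matrices of these two forms. Hence $D_3\in\mathcal K$, and so $D\in\mathcal K$. $\square$

**Corollary 4.6.** *If $m\ge7^{r+2}$, then $R_r(P_{[1,m]})$ contains a point with $h^Tx>0$.*

*Proof.* Apply Lemma 4.5 to $D=\Delta_i+\Gamma_i$, with $i=\ell_r+1$ and $I=[i,i+3]$. Some $Y\in C_r([1,m])$ has $Y-D\in V_{[1,m]}$. Then $h^TYe_0=h^T\delta_i=1$, and we normalize $Y$. $\square$

Combining the two bounds gives our second main result.

**Theorem 4.7.** *Let $\mathcal G$ be a minor-closed class of graphs. Let $\mathcal P$ be the family of polytopes defined by pure 0-1 systems with intersection graph in $\mathcal G$. The following are equivalent.*

*(a) Some $3\times\ell$ grid is not in $\mathcal G$.*

*(b) There is an $r$ with $\operatorname{proj}_x\mathcal S^r(\hat M(P))=P_I$ for all $P\in\mathcal P$.*

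*(c) There is an $r$ with $\operatorname{proj}_x\mathcal S^r(M_+(P))=P_I$ for all $P\in\mathcal P$.*

*If these fail, then for infinitely many $n$ there is a $P\in\mathcal P$ in $n$ variables with $SA^2(P)=P_I$, for which the procedures in (b) and (c) need $\Theta(\log n)$ rounds.*

*Proof.* Theorem 4.1 and Lemma 4.2 show that (a) implies (b), and (b) clearly implies (c).

If (a) fails, then $P_{[1,m]}\in\mathcal P$ for every $m$, and $SA^2$ gives its integer hull, by Lemma 4.3. By Corollary 4.6 both procedures need $\Omega(\log m)$ rounds, so (c) fails.

For the matching upper bound, delete the three variables that are current at the middle gate, and recurse on the two halves. Properties (ii) and (iii) give 3-treedepth $O(\log m)$, and Lemma 4.2 applies. $\square$

## 5 Consequences for the stable set polytope

For a graph $G$, let $\mathrm{FSTAB}(G)$ be defined by the bounds and the edge inequalities. We identify each vertex with its variable. We construct a graph $G_m$ from $P_{[1,m]}$ as follows.

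* Each variable $u$ gives two adjacent vertices $u$ and $\bar u$.
* Each gate $u\to u'$ gives a vertex $p$ and a clique. The clique is $\{p,u,\bar u'\}$ for an up gate and $\{p,\bar u,u'\}$ for a down gate.
* The vertex $p$ is joined to $v$ if $1-v$ is in the condition of its gate, and to $\bar v$ if $v$ is.

The six variables that were replaced by 0 occur only without a bar in the last two rules, and we omit them. The graph has $30m-6$ vertices and bounded degree. Call the edges $\{u,\bar u\}$ and the gate cliques *designated*. We evaluate $h$ on the vertices $u$.

**Lemma 5.1.** *The designated clique inequalities are valid for $SA^2(\mathrm{FSTAB}(G_m))$. If all of them are tight at a point of this set, then $h^Tx=0$ there.*

*Proof.* Let $\mathcal L$ be a functional for the point, and let $y$ be a literal or the constant 1. For an edge $vw$, multiplying $1-v-w\ge0$ and $w\ge0$ by $yv$ gives

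$$\mathcal L(yvw)=0.\tag{9}$$

Consider a gate clique with slack $\tau=1-p-v-v'$, where $v'=0$ if a vertex was omitted. Let $w$ be a neighbour of $p$. By (9),

$$\mathcal L(y\tau)=\mathcal L\big(y(1-p)(1-v-v')\big)\ge0,\qquad\mathcal L(yw\tau)=\mathcal L\big(yw(1-v-v')\big)\ge0.$$

Taking $y=1$ proves validity.

Suppose all designated cliques are tight. Adding these inequalities for $y$ and $1-y$ gives first $\mathcal L(y\tau)=0$, and then $\mathcal L(yw\tau)=0$. Similarly, $\mathcal L(g(1-u-\bar u))=0$ for every quadratic $g$, so we may replace $\bar u$ by $1-u$. Then $\tau=\pm(u'-u)-p$, with the sign given by the direction of the gate.

Let $g$ be the product of the two other current variables at this gate. Either $g=0$, or one of its factors is $w$ or $1-w$ for a neighbour $w$ of $p$. In both cases $\mathcal L(g\tau)=0$, and so

$$\mathcal L(gu')-\mathcal L(gu)=\pm\mathcal L(gp).$$

At an uncounted gate, the right side is zero by (9). At a counted gate, $p$ is adjacent to $\bar a$ and $\bar c$. Hence $\mathcal L(acp)=\mathcal L(p)$, and the right side is $\mathcal L(u'-u)$. Summed over all gates, the left sides cancel and the right sides give $h^Tx$. $\square$

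**Theorem 5.2.** *The graph $G_m$ has positive integer vertex weights for which the bound given by $SA^2(\mathrm{FSTAB}(G_m))$ equals the maximum weight of a stable set, while the bound given by $\tilde N_+^r(\mathrm{FSTAB}(G_m))$ is strictly larger whenever $m\ge7^{4r+4}$.*

*Proof.* Let $\nu$ be the number of designated cliques, and let $f(x)$ be the sum of the left sides of their inequalities. Use the objective $h^Tx+\kappa f(x)$ for a large integer $\kappa$. Every vertex lies in a designated clique, so the weights are positive.

By Lemma 5.1, each vertex of the polytope $SA^2(\mathrm{FSTAB}(G_m))$ has either $f(x)<\nu$, or $f(x)=\nu$ and $h^Tx=0$. For large $\kappa$, the objective is therefore at most $\kappa\nu$ on this polytope.

The substitutions $\bar u=1-u$ and $p=\pm(u'-u)$ define an affine map $T$ from $P_{[1,m]}$ into $\mathrm{FSTAB}(G_m)$, with $f=\nu$ on its image. The point $T(0)$ is a stable set of weight $\kappa\nu$, which proves the first statement.

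By Corollary 4.6, some $x\in R_{4r+2}(P_{[1,m]})$ has $h^Tx>0$. By Lemmas 2.2(b) and 2.1,

$$T(x)\in R_{2r}(\mathrm{FSTAB}(G_m))\subseteq\tilde N_+^r(\mathrm{FSTAB}(G_m)).$$

Its objective value exceeds $\kappa\nu$. $\square$

## 6 Concluding remarks

Each 0-1 split of $\hat M(P)$ implicitly uses cubic terms, but different splits need not agree on their values. Level 2 of the Sherali-Adams hierarchy enforces this agreement. Our examples show that linearly many rounds may be needed to make up for it, and that no bounded number of rounds suffices even for the stable set problem.

Several questions remain. Our lower bounds do not cover split disjunctions of unrestricted support. Theorem 4.7 characterizes the procedure without intermediate projection. Its lower bound passes to the iterates of $\tilde N$ by Lemma 2.1, but we have not determined the minor-closed classes on which the $\tilde N$-rank is bounded. It would also be interesting to know whether the logarithmic bound of Theorem 5.2 can be made linear on other graphs.
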